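\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Local universality in non-Hermitian symmetry classes]{\bf Local universality away from the origin for chiral and all other symmetry classes of non-Hermitian random matrices with smooth entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

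\begin{abstract}
Consider the chiral non-Hermitian random matrix with parameters $n$ and $v=O(n)$ and a fixed non-Hermiticity parameter $\tau\in[0,1)$, or more generally a random matrix in any of the $38$ non-Hermitian symmetry classes. Suppose that the entries are independent up to the symmetries, have the Gaussian mean and covariance, have bounded moments of all orders, and have densities with bounded weighted Fisher information. We prove that around every fixed $z_0\neq0$, on every scale $\delta_n\le n^{-a}$ with $a>0$, smooth linear statistics of the eigenvalues have asymptotically the same joint law as in the Gaussian ensemble of the class. This covers the bulk, the edge and the symmetry axes, and no third or fourth moment is matched. The proof uses a Lindeberg expansion of order $n^{9/10}$ and no formula for the eigenvalue density.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 15B52, 60B10.

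\section{Introduction}

Let $P$ and $Q$ be independent $(n+v)\times n$ matrices with independent centered entries, and fix $\tau\in[0,1)$. Osborn \cite{osborn} modelled the Dirac operator of quantum chromodynamics at nonzero chemical potential by
\begin{equation}\label{dirac}
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix},\qquad
\begin{aligned}\Phi&=\sqrt{1+\tau}\,P+\sqrt{1-\tau}\,Q,\\ \Psi&=\sqrt{1+\tau}\,P-\sqrt{1-\tau}\,Q.\end{aligned}
\end{equation}
Apart from $v$ zeros, its eigenvalues form pairs $\pm\zeta_1,\dots,\pm\zeta_n$.

For complex Gaussian entries the $\zeta_k$ have an explicit joint density, and they are well understood. The global law is in \cite{ABK}, the rightmost eigenvalue is treated in \cite{AB, MM}, and the bulk and edge limits are in \cite{BN}. For $\tau=0$, Chang, Jiang and Qi \cite{JQ} found the Gumbel limit of the spectral radius, and Ma and Wang \cite{MW} determined the exact rates of this convergence. All these proofs start from the joint density. The model is useful only if its local predictions survive a change in the law of the entries, which destroys that formula. On the global scale this question is studied in \cite{Kaf}.

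The matrix \eqref{dirac} belongs to one of the $38$ symmetry classes of non-Hermitian matrices \cite{BL, KSUS}, and other gauge theories lead to other classes \cite{KW}. Numerical work indicates that in each class the local statistics do not depend on the entries; see \cite{HKKU} for the bulk and \cite{Xiao} for the real axis. For real and complex matrices with i.i.d.\ entries, this was proved under four matching moments by Tao and Vu \cite{TV}. The matching was removed at the edge by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}, and in the bulk by Maltsev and Osman \cite{MO}, Osman \cite{Osman}, and Dubova and Yang \cite{DY}. The spectral radius of complex i.i.d.\ matrices is treated in \cite{CEX}, and products are treated in \cite{KOV} under four matching moments. The bulk results without matching rest on an exact formula for matrices with a Ginibre component. We know of no published argument that applies to all classes, or that covers, for instance, the bulk of self-dual matrices or the real axis of pseudo-Hermitian ones.

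In this paper we give such an argument for entries with smooth densities, at every point except the origin.

We first describe the classes. Split the sites $1,\dots,N$ into a fixed number of colours, where colour $c$ has $n_c$ sites and $n/C\le n_c\le Cn$. Fix $m\ge1$, and view a complex matrix $X$ of size $mN$ as an array of $m\times m$ blocks $X_{ij}$. A \emph{symmetry} is a map
$$X\mapsto \varsigma\,UX^{\#}U^*,\qquad \varsigma=\pm1,\qquad X^\#\in\{X,\ X^{T},\ \overline X,\ X^*\},$$
where $U$ is a block diagonal unitary matrix whose $i$-th block depends only on the colour of $i$, and not on $n$. Let $\cG$ be a group of symmetries that contains each of the eight types $(\varsigma,\#)$ at most once and does not contain $X\mapsto-X$. We call the real vector space $\cX$ of matrices fixed by $\cG$ a \emph{symmetry class}. Each of the $38$ classes has this form, with blocks of $U$ built from Pauli matrices. The colours allow a nonzero index $v$, or a metric of nonzero signature. The Gaussian ensemble $X^{\rm G}$ has density on $\cX$ proportional to
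\begin{equation}\label{density}
\exp\Big(-\frac{n}{1-\tau^2}\big(\Tr XX^*-\tau\re\Tr X^2\big)\Big).
\end{equation}

We compare it with random matrices $X\in\cX$ that satisfy two conditions. Put $\mathbf x_{ij}=\sqrt n\,(X_{ij},X_{ji})$ for $i\le j$.
\begin{itemize}
\item[(A1)] The vectors $\mathbf x_{ij}$ are independent. They have the same mean and real covariance as for $X^{\rm G}$, and $\E|\mathbf x_{ij}|^p\le C_p$ for every $p$.
\item[(A2)] On the real vector space allowed by the symmetries, $\mathbf x_{ij}$ has a density $f_{ij}$ with $\int(1+|\mathbf x|^2)\,|\nabla\sqrt{f_{ij}}|^2\,d\mathbf x\le C$.
\end{itemize}
The vectors need not be identically distributed. For probability measures on $\R^p$, let
$$d_{\rm BL}(\nu,\nu')=\sup\Big\{\Big|\int F\,d\nu-\int F\,d\nu'\Big|:\ \|F\|_\infty\le1,\ {\rm Lip}(F)\le1\Big\}.$$
This is the $W_1$ distance for the metric $\min(|x-y|,2)$.

\begin{thm}\label{main}
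Let $\cX$ be any symmetry class, fix $\tau\in[0,1)$, and let $X\in\cX$ satisfy {\rm (A1)} and {\rm (A2)}. Fix $z_0\in\C\setminus\{0\}$, $a>0$ and $\varphi\in C^2_c(\C;\R^p)$, and let $0<\delta_n\le n^{-a}$. Set
$$\Lambda_n(X)=\sum_{\lambda}\varphi\Big(\frac{\lambda-z_0}{\delta_n}\Big),$$
where $\lambda$ runs over the eigenvalues of $X$ with multiplicity. Then, writing $\mathcal L$ for the law,
$$\lim_{n\to\infty}d_{\rm BL}\big(\mathcal L(\Lambda_n(X)),\ \mathcal L(\Lambda_n(X^{\rm G}))\big)=0.$$
In particular, the point processes $\{(\lambda-z_0)/\delta_n\}$ of $X$ and of $X^{\rm G}$ converge in law along the same subsequences, and to the same limits.
\end{thm}

For the Dirac matrix this gives the following.

\begin{thm}\label{main2}
Let $P$ and $Q$ be independent, with i.i.d.\ real, complex or quaternion entries distributed as $\chi/\sqrt{4n}$. Assume that $\chi$, as a vector in $\R^1$, $\R^2$ or $\R^4$, is centered, has identity covariance and finite moments of all orders, and has a density as in {\rm (A2)}. Fix $\tau\in[0,1)$ and let $0\le v\le Cn$.
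\begin{itemize}
\item[(1)] The conclusion of Theorem \ref{main} holds at every $z_0\ne0$ for $\mathcal D$ and its Gaussian version.
\item[(2)] Let the entries be complex and let $v$ be fixed. Let $w\neq0$ lie in the closed ellipse with centre $2\tau$, horizontal semi-axis $1+\tau^2$ and vertical semi-axis $1-\tau^2$. Let $\mathbf n=1$ if $w$ is an interior point, and let $\mathbf n$ be the outer unit normal otherwise. Then the points
$$\Big(\frac{n}{2(1-\tau^2)|w|}\Big)^{1/2}\,\frac{\zeta_k^2-w}{\mathbf n},\qquad 1\le k\le n,$$
converge in law to a determinantal process. In the interior its kernel is $\pi^{-1}\exp(z\overline{z'}-|z|^2/2-|z'|^2/2)$. On the boundary this kernel is multiplied by $\frac12{\rm erfc}((z+\overline{z'})/\sqrt2)$.
\end{itemize}
\end{thm}

\begin{rmk}\rm
The proof has three parts. First, we expand the law of $X$ around the Gaussian law in the number $r$ of replaced entries. Each replacement gains about $n^{-3/2}$ and there are about $(n^2/r)^r$ choices, so the remainder is small when $r$ is much larger than $\sqrt n$. At order $n^{9/10}$, bounding it requires the non-Gaussian resolvent only on the scale $n^{-1/10}$. Second, all lower terms are Gaussian integrals, and orthogonal invariance shows that only those of bounded order matter. Third, these remaining terms are correlations of a local statistic with traces of fixed polynomials. They vanish because a point has zero capacity for the $H^{1/2}$ norm.

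Replacement of entries in Girko's formula is the method of \cite{TV}. Iterated expansions to a large fixed order appear in \cite{SX}. Hermite expansions of invariant functions are studied with Weingarten calculus in \cite{KMW}. Lemma \ref{conc} uses the method of characteristics, as in \cite{SW, CEX}.
\end{rmk}

\begin{rmk}\rm
Theorem \ref{main} compares $X$ with the Gaussian ensemble of its own class. It does not compute the Gaussian limits or compare different classes. Condition (A2) excludes discrete entries; it is used in Lemma \ref{small}(2) and in \eqref{jitter}. The origin, the regime $\tau\to1$ and the regime $v\gg n$ are not covered.
\end{rmk}

The paper is organized as follows. Section 2 collects resolvent estimates and two combinatorial lemmas. Section 3 carries out the expansion. Theorems \ref{main} and \ref{main2} are proved in Sections 4 and 5.

Constants $c,C$ do not depend on $n$, which is always large, and $s\asymp t$ means $ct\le s\le Ct$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. For a tuple of matrices we take the maximum over its components. We may assume $a\le1$, and we fix
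$$\eps=\min(10^{-4},a/2),\qquad \eta_0=n^{-1-\eps},\qquad k=\lfloor n^{9/10}\rfloor,\qquad D=\lfloor n^{19/20}\rfloor.$$

\section{Preliminaries}

We first choose coordinates. The average $\mathcal P$ of the elements of $\cG$ is the orthogonal projection onto $\cX$. Let $\Theta$ multiply the Hermitian part of a matrix by $\sqrt{1+\tau}$ and its anti-Hermitian part by $\sqrt{1-\tau}$. It preserves $\cX$, since symmetries commute with taking adjoints. We identify a complex matrix $x$ of size $mN$ with a tuple of $2m^2$ real $N\times N$ matrices, and put
$$X(x)=(2n)^{-1/2}\,\Theta\mathcal Px.$$
For an \emph{edge} $e=\{i,j\}$, where loops are allowed, $x_e$ is the vector of all real coordinates of $x$ in positions $(i,j)$ and $(j,i)$.

Under the standard Gaussian measure $\gamma=\bigotimes\gamma_e$, the matrix $X(x)$ has the law \eqref{density}. Let $\mu$ be the law of $\sqrt{2n}\,\Theta^{-1}X$ plus an independent standard Gaussian vector in $\cX^\perp$. Under $\mu$, the matrix $X(x)$ has the law of $X$. Moreover $\mu=\bigotimes\mu_e$, where each $\mu_e$ is centered, has identity covariance, and obeys the bounds in (A1) and (A2).

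The group $\mathbb O=\prod_cO(n_c)$ acts on tuples by conjugation and commutes with $\mathcal P$ and $\Theta$. A function of $x$ is \emph{invariant} if this action fixes it. For a function $f$, we write $\|f\|$ for its norm in $L^2(\gamma)$ and $f=\sum_df_d$ for its Hermite decomposition. If $f_d=\sum_{|\alpha|=d}c_\alpha{\rm He}_\alpha$, then the part of degree $d$ of $y\mapsto\E_\gamma f(x+y)$ is $p_d(y)=\sum c_\alpha y^\alpha$. We set $\|p_d\|_{\rm F}^2=\sum\alpha!\,|c_\alpha|^2=\|f_d\|^2$. We shall use the inequality of Carbery and Wright \cite{CW}: in any dimension, a nonzero polynomial $F$ of degree at most $d$ satisfies
\begin{equation}\label{cw}
\gamma(|F|\le t\|F\|)\le C_d\,t^{1/d}.
\end{equation}

Next define
$$W=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad Z=\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix},\qquad G=(W-Z)^{-1}=(H_z-i\eta)^{-1},$$
where $H_z$ is the Hermitization of $X-z$, and
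$$u(z,\eta)=\log|\det(H_z-i\eta)|,\qquad \cN(z,\eta)=\eta\,\partial_\eta u=\Tr\frac{\eta^2}{H_z^2+\eta^2}.$$
In this section $z$ lies in a fixed compact subset of $\C\setminus\{0\}$, and $0<\eta\le1$.

Wick's formula gives $\E WBW=\cS[B]+\mathcal T[B]$. Here $\mathcal T[B]$ is a sum of boundedly many terms $n^{-1}AB^TA'$, with $A,A'$ bounded and diagonal in the site index, and
$$\cS[B]=\begin{pmatrix}(\cS_1+\tau\cS_2)[B_{22}]&(\cS_2+\tau\cS_1)[B_{21}]\\(\cS_2+\tau\cS_1)[B_{12}]&(\cS_1+\tau\cS_2)[B_{11}]\end{pmatrix}.$$
The maps $\cS_1$ and $\cS_2$ send $B$ to $(n|\cG|)^{-1}\sum\varsigma\,U\Tr(U^*B)$, summed over the elements of $\cG$ with $X^\#=X$ and with $X^\#=X^*$, respectively. Together these elements form a subgroup $\cG'$, and $\cS$ is a positive multiple of the map $B\mapsto\E WBW$ for $\cG'$. Hence $\cS$ is completely positive. In the same way, taking $\tau=\pm1$, the maps $\cS_1\pm\cS_2$ preserve positivity.

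By \cite{HRS}, the equation
\begin{equation}\label{mde}
-M^{-1}=Z+\cS[M]
\end{equation}
has a unique solution with $\im M>0$. Its trace is the Stieltjes transform at $i\eta$ of a positive measure \cite{AEK}, so $\eta\Tr\im M$ increases with $\eta$.

\begin{lem}\label{M}
We have $\|M\|+\|M^{-1}\|\le C$. If $\rho=\|\im M\|$, then $\im M\ge c\rho$ and $\rho\ge c\eta$.
\end{lem}

\begin{proof}
The group $\cG$ embeds in $\mathbb Z_2^3$. Hence the matrices $U$ of $\cG'$ can be chosen to be Hermitian involutions, any two of which commute or anticommute. By \eqref{mde}, the four blocks of $M$ lie in the algebra that they generate. Conjugation by each such $U$ preserves \eqref{mde}, so by uniqueness the blocks lie in the centre $\mathcal Z$ of this algebra. The minimal projections of $\mathcal Z$ have rank $\asymp n$.

Exchanging $M_{11}$ and $M_{22}$ now preserves \eqref{mde}. So does $M\mapsto-\sigma M^*\sigma$, where $\sigma={\rm diag}(1,-1)$. Therefore $\im M={\rm diag}(B,B)$ with $B\in\mathcal Z$, and the imaginary part of \eqref{mde} reads
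\begin{equation}\label{immde}
MM^*=B\big(\eta+(\cS_1+\tau\cS_2)[B]\big)^{-1}\asymp B\,(\eta+\cS_1[B])^{-1}.
\end{equation}

Suppose that $\cG$ contains no map $X\mapsto-JXJ$ with $J\in\mathcal Z$. Then $\cS_1[B]\asymp\rho$, because $\Tr JB=0$ if such a map has $J\notin\mathcal Z$. So \eqref{immde} bounds $M$, \eqref{mde} bounds $M^{-1}$, and \eqref{immde} then gives $B\asymp\eta+\rho$.

Otherwise, let $M_\pm$ and $B_\pm$ be the restrictions to the two eigenspaces of $J$, both of which are nonzero. On these spaces $\cS_1[B]\asymp\|B_\mp\|$, so \eqref{immde} gives $\|M_+\|\,\|M_-\|\le C$. Also $\|M_\pm^{-1}+Z\|\le C\|M_\mp\|$. If $\|M_+\|$ were very large, then $\|M_-\|$ would be very small, and this would force $\|M_+\|\le2\|Z^{-1}\|\le2/|z|$. Thus $M_+$ is bounded, and likewise $M_-$. Then $M^{-1}$ is bounded too, and $B_\pm\asymp\eta+\|B_\mp\|$, which proves the lemma.
\end{proof}

Let $\cE B$ be the average of $OBO^T$ over $O\in\mathbb O$. It belongs to an algebra of bounded dimension that contains $M$, and $\cS=\cS\circ\cE$.

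\begin{lem}\label{conc}
There are numbers $\bar u(z,\eta)$ such that, for each $z$ and $\log n\le\xi\le n^{1/10}$, the following holds with $\gamma$-probability at least $1-e^{-\xi^2}$. For all $n^{-2}\le\eta\le1$,
$$|u(z,\eta)-\bar u(z,\eta)|\le C\xi\log^4n,\qquad \cN(z,\eta)\le Cn\eta+C\xi\log^3n.$$
Moreover $\|\cE G-M\|\le C\xi\log n/(n\eta)$ when $\eta\ge n^{-1/4}$.
\end{lem}

\begin{proof}
First assume that $n\eta\rho\ge\xi\log^3n$. This holds when $\eta\ge n^{-1/4}$. Let $W_t$ be a Brownian motion with $W_1=W$, and put
$$Z_t=Z+(1-t)\cS[M],\qquad G_t=(W_t-Z_t)^{-1}.$$
Then $G_0=M$, and It\^o's formula gives
$$dG_t=-G_t\,dW_t\,G_t+G_t\big(\cS[G_t-M]+\mathcal T[G_t]\big)G_t\,dt.$$
Write $B=\im M$ and $s_t=1-t+c\eta/\rho$. By Lemma \ref{M}, for small $c$ we have $\im Z_t\ge s_t\cS[B]$ and $\im Z_t\ge c'\rho s_t$. Set
$$Y_t=\cE G_t-M,\qquad |Y|_B=\|B^{-1/2}YB^{-1/2}\|,\qquad\beta_t=|Y_t|_B,$$
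and stop the process when $\beta_t$ reaches $1/\log n$.

The bound $|Y|_B\le\beta$ is equivalent to $\left(\begin{smallmatrix}\beta B&Y\\Y^*&\beta B\end{smallmatrix}\right)\ge0$. Apply $\cS$ to each block, conjugate by ${\rm diag}(G_t,G_t^*)$, and apply $\cE$. Since
$$G_t(\im Z_t)G_t^*=G_t^*(\im Z_t)G_t=\im G_t,\qquad \cE\im G_t\le(1+\beta_t)B,$$
we obtain $|\cE(G_t\cS[Y_t]G_t)|_B\le\beta_t(1+\beta_t)/s_t$.

The same relations give $\|G_t\|\le C/(\rho s_t)$ and $\|G_t\|_2^2\le Cn/s_t$. Hence the term containing $\mathcal T$ contributes at most $C\,dt/(n\rho s_t^2)$ to $dY_t$, and the martingale part has quadratic variation at most $C\,dt/(n^2\rho^2s_t^3)$. Apply the exponential martingale inequality on dyadic ranges of $s_t$. With probability at least $1-e^{-2\xi^2}$,
$$\beta_t\le\frac{C\xi}{n\rho^2s_t}+\Big(1+\frac1{\log n}\Big)\int_0^t\frac{\beta_{t'}}{s_{t'}}\,dt'.$$
Gronwall's lemma gives $\beta_t\le C\xi\log n/(n\rho^2s_t)\le C/\log^2n$. So the process is never stopped, and $\|Y_1\|\le C\xi\log n/(n\eta)$. A union bound over a fine net makes this simultaneous in $\eta$.

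In this range we therefore have $\cN=\eta\Tr\im M+O(\xi\log n)$. Both $\cN$ and $\eta\Tr\im M$ increase with $\eta$, so $\cN=\eta\Tr\im M+O(\xi\log^3n)$ for all $\eta\le1$. Finally, $u(z,\eta)=u(z,1)-\int_\eta^1\cN(z,t)\,dt/t$. The function $u(z,1)$ is $C$-Lipschitz in $x$, so it lies within $C\xi$ of its mean with the required probability.
\end{proof}

The next lemma controls the smallest singular values in all classes at once.

\begin{lem}\label{small}
Uniformly in $z$, the following statements hold.
\begin{itemize}
\item[(1)] $\E_\gamma\cN(z,2\eta_0)\le n^{-c}$.
\item[(2)] For some $C_0$, we have $\E[u(z,n^{-C_0})-u(z,0)]\to0$ under both $\mu$ and $\gamma$.
\end{itemize}
\end{lem}

\begin{proof}
Let $F(x)=\det(X-z)$ and $R=(X-z)^{-1}$. The complex span of $\cX$ is the fixed space of the complex linear elements of $\cG$. Such an element sends $R$ to $(X-\varsigma z)^{-1}$. The average $R'$ of these images is therefore either $R$ or $X(X^2-z^2)^{-1}$. In the second case $zR=(X+z)R'-1$. In both cases
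\begin{equation}\label{RR}
\|R\|\le C(1+\|X\|)(1+\|R'\|).
\end{equation}
The derivative of $\log\det(X-z)$ in a direction $E\in\cX$ is $\Tr RE=\Tr R'E$. The part of $R'^*$ in the $i$-th block row and column lies in the complex span of $\cX$. Hence the $i$-th block row of $R'$ satisfies
\begin{equation}\label{row}
\|R'_{i\cdot}\|_2\le C\sqrt n\,|\nabla_iF|/|F|,
\end{equation}
where $\nabla_i$ is the gradient in the variables $x_e$ with $i\in e$. In these variables $F$ has degree at most $2m$.

(1) Condition on the other variables. The $L^2$ norm of $\nabla_iF$ is at most $\sqrt{2m}$ times that of $F$. So \eqref{cw} gives $\gamma(\|R'_{i\cdot}\|_2>t\sqrt n)\le Ct^{-c}$. By invariance, this row has the same norm in law as the combination of all rows of its colour with the coefficients of an independent uniform unit vector. With conditional probability at least $1/2$, that norm is at least $cn^{-1/2}$ times the operator norm of the matrix formed by those rows. With \eqref{RR}, this yields $\gamma(\|R\|>n^{1+\eps/2})\le n^{-c}$.

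Off this event, $\cN(z,2\eta_0)\le Cn^{-\eps}\cN(z,1/n)$. On it, $\cN(z,2\eta_0)\le\cN(z,1/n)$. Now use Lemma \ref{conc} with $\xi=\log n$.

(2) On almost every coordinate line, $|\partial F/F|>t$ only within distance $2m/t$ of one of at most $2m$ roots. By (A2), the gradient of the density of $x_e$ is bounded in $L^1$. Hence this event has probability at most $C/t$. By \eqref{RR} and \eqref{row}, $\|R\|>t$ has probability at most $n^Ct^{-1/2}$. It remains to note that $u(z,\eta)-u(z,0)\le Cn(\eta\|R\|)^{1/4}$.
\end{proof}

We turn to invariant polynomials. A \emph{word} of length $j$ in a complex tuple $y$ is a product of $j$ matrices, each of which is a colour block of a component of $y$ or the transpose of such a block.

\begin{lem}\label{frame}
Let $p$ be an invariant homogeneous polynomial of degree $\ell\le d$, where $1\le d\le D$, and let $b\ge1$. Suppose that $|\Tr w(y)|\le\sqrt d\,(b\sqrt n)^j$ for every word $w$ of every length $j\ge1$. Then $|p(y)|\le(Cb)^d\|p\|_{\rm F}$.
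\end{lem}

\begin{proof}
Write $p(y)$ as the scalar product of $y^{\otimes\ell}$ with an invariant symmetric tensor. This tensor has norm $\|p\|_{\rm F}/\sqrt{\ell!}$.

The $O(n_c)$-invariant tensors with $2h$ indices are spanned by the pairings of these indices. The Gram matrix of the pairings has the eigenvalues $\prod_{(i,j)\in\lambda}(n_c+2j-i-1)$, where $\lambda$ runs over the partitions of $h$; see \cite{CM, ZJ}. They are at least $(n_c-h)^h$. Hence the $\mathbb O$-invariant tensors are spanned by the pairings of the $2\ell$ site indices, labelled by colours and components, and their Gram matrix is at least $(cn)^\ell$. It follows that
$$|p(y)|^2\le\frac{\|p\|_{\rm F}^2}{\ell!\,(cn)^\ell}\sum_{\text{labelled pairings }\pi}|\langle\pi,y^{\otimes\ell}\rangle|^2.$$
Each scalar product is a product of traces of words. There are at most $C^\ell$ labellings. The number of pairings with prescribed word lengths is at most $2^\ell$ times the number of permutations of $\ell$ points with those cycle lengths. Therefore
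$$|p(y)|^2\le\|p\|_{\rm F}^2\frac{(Cb^2)^\ell}{\ell!}\sum_{\sigma\in S_\ell}d^{\,{\rm cycles}(\sigma)}=\|p\|_{\rm F}^2\,(Cb^2)^\ell\binom{d+\ell-1}{\ell}.$$
The binomial coefficient is at most $4^d$.
\end{proof}

Finally, let $S$ be a set of $r$ edges, and let $\deg i$ count the edges of $S$ at $i$ that are not loops. For $e=\{i,j\}\in S$ with $i\ne j$, put
$$\pi_e=\deg i\,\deg j,\qquad \omega_e=\frac{\pi_e}{r}\Big(\frac rn\Big)^{1/\deg i+1/\deg j}.$$
For a loop, put $\pi_e=\infty$ and $\omega_e=r/n$. By Schur's test, a matrix supported on $S$ with entries bounded by $\pi_e^{-1/2}$ has operator norm at most $1$.

\begin{lem}\label{count}
We have $\sum_{|S|=r}\prod_{e\in S}\omega_e\le C^r$.
\end{lem}

\begin{proof}
Suppose that $S$ has $r_0$ loops and $r_1$ other edges, and that the latter cover $V$ sites. Then
$$\prod_e\omega_e=(r/n)^{r_0+V}r^{-r_1}\prod_i(\deg i)^{\deg i}.$$
Given these $V$ sites, there are at most $4^r$ degree sequences. Each of them has at most
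$$\frac{(2r_1-1)!!}{\prod_i(\deg i)!}\le\frac{C^rr^{r_1}}{\prod_i(\deg i)^{\deg i}}$$
realizations. The choices of the sites and of the loops each contribute at most $\sum_V\binom NV(r/n)^V\le C^r$.
\end{proof}

\section{Expansion around the Gaussian law}

By a \emph{local statistic} we mean a function
$$L(x)=\int\big(u(z,\eta)-\bar u(z,\eta)\big)\,\nu(dz,d\eta),$$
where $\nu$ is a real signed measure on $\{|z-z_0|\le Cn^{-a}\}\times[\eta_0,2\eta_0]$ with total mass zero and total variation at most $C\log^2n$. Fix finitely many local statistics. We need three preparations.

First, we express $L$ through resolvents on the much larger scale $\eta_1=kn^{-1-6\eps}$. Put
$$\mathcal U=(\eta_1+iH_z)(\eta_1-iH_z)^{-1},\qquad b=\frac{\eta_1-\eta}{\eta_1+\eta}.$$
Since $1-b\,\mathcal U=(1+b)(\eta-iH_z)(\eta_1-iH_z)^{-1}$, we have
\begin{equation}\label{cayley}
u(z,\eta)=u(z,\eta_1)-2mN\log(1+b)-\sum_{j\ge1}\frac{b^j}{2j}\Tr(\mathcal U^j+\mathcal U^{-j}).
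\end{equation}
Let $\widetilde L$ be obtained by keeping only the terms with $j\le kn^{-4\eps}$. Then $|\widetilde L-L|\le n^Ce^{-n^\eps}$ for all $x$.

Second, we separate the quadratic invariants, whose fluctuations depend on the fourth moments. The space of tuples is a finite orthogonal sum of spaces $\R^{d_s}\otimes\mathcal M_s$. Here $\mathcal M_s$ consists of the real $n_c\times n_{c'}$ matrices with $c<c'$, or of the symmetric or the antisymmetric $n_c\times n_c$ matrices. Let $\Gamma(x)$ be the block diagonal matrix whose $s$-th block is the Gram matrix of the $d_s$ components of $x$ in $\mathcal M_s$, divided by $\dim\mathcal M_s\asymp n^2$. We extend $\Gamma$ to complex tuples as a polynomial. Traces of words of length two are bounded linear combinations of the entries of $n^2\Gamma$.

Block diagonal matrices of this shape act on $x$ through the factors $\R^{d_s}$. This action commutes with $\mathbb O$ and transforms each $x_e$ separately. Let $\mathfrak T$ be the space of lower triangular ones. Define the Cholesky factor $T(x)\in\mathfrak T$, the tuple $\hat x$ and the matrix $t(x)\in\mathfrak T$ by
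$$\Gamma=TT^T,\qquad \hat x=T^{-1}x,\qquad t+t^T=n(\Gamma-1).$$
Then $\widehat{Bx}=\hat x$ whenever $B\in\mathfrak T$ has positive diagonal. For a fixed $\Xi\in\mathfrak T$ and a fixed bounded, compactly supported function $\psi$, set
\begin{equation}\label{K}
\cK f(x)=e^{i\langle\Xi,t(x)\rangle}\int_{\mathfrak T}f\big((1+A/n)\hat x\big)\,\psi(A)\,dA.
\end{equation}

Third, we truncate. Replace $x_e$ by $x_e1_{|x_e|\le n^\eps}$ and standardize the result to get $x'_e$. Let $\mu'_e$ be the law of $(1-n^{-2C_1})^{1/2}x'_e+n^{-C_1}x''_e$, where $x''_e$ is an independent standard Gaussian vector and $C_1$ is large. The measures $\mu$ and $\mu'=\bigotimes\mu'_e$ can be coupled so that, with probability tending to one, all coordinates differ by at most $n^{1-C_1}$. Each $\mu'_e$ is centered, with identity covariance, bounded fourth moments and subgaussian norm at most $Cn^\eps$. Its density $h_e$ with respect to $\gamma_e$ is at most $e^{n^{3\eps}}$.

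\begin{prop}\label{comp}
Let $K=2\lceil n^{3\eps}\rceil$. Let $f$ be a polynomial of degree at most $K$ in the statistics $\widetilde L$, with coefficients bounded by $C^K$, and let $g=\cK f$. Then
$$|\E_{\mu'}g-\E_\gamma g|\le C\|g\|+o(1).$$
If $\|g\|$ is bounded and $\|g_d\|\to0$ for every fixed $d\ge1$, then $\E_{\mu'}g-\E_\gamma g\to0$.
\end{prop}

To prove this, order the edges and expand $\bigotimes_e(\gamma_e+(\mu'_e-\gamma_e))$. Group the terms having at least $k$ differences according to their first $k$ differences. With $h_S=\prod_{e\in S}(h_e-1)$ and $g_{>D}=\sum_{d>D}g_d$, we get
\begin{equation}\label{total}
\begin{aligned}
\E_{\mu'}g-\E_\gamma g&=\sum_{1\le|S|<k}\ \sum_{d\le D}\E_\gamma[g_dh_S]+\sum_{1\le|S|<k}\E_\gamma[g_{>D}h_S]\\
&\quad+\sum_{|S|=k}\int g\ \bigotimes_{e\in S}(\mu'_e-\gamma_e)\otimes\mu^S\\
&=:{\rm I}+{\rm II}+{\rm III}.
\end{aligned}
\end{equation}
Here $\mu^S$ is a product measure on the edges outside $S$, each factor being $\mu'_e$ or $\gamma_e$. We call such measures \emph{hybrid}.

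\subsection{Estimate on I}

Let $p_d(y)=\sum_{|\alpha|=d}c_\alpha y^\alpha$ be the polynomial attached to $g_d$. It is invariant.

\begin{lem}\label{sup}
Let $1\le d\le D$, and let $y$ be a complex tuple with
\begin{equation}\label{ycond}
\begin{aligned}
\|y\|&\le C\sqrt n,&\qquad \|y\|_3^3&\le Cn^{3/2}\sqrt d,\\
\|y\|_2^2&\le Cnd^{2/3},&\qquad \sum_i|y_{ii}|&\le C\sqrt{nd}.
\end{aligned}
\end{equation}
Then $|p_d(y)|\le C^d\|g\|$. Also $|p_d(y)|\le C_d\|g_d\|$.
\end{lem}

\begin{proof}
The second bound follows directly from Lemma \ref{frame}. For the first, only the words of length two are too large, and we shall cancel them.

For a small real symmetric $\theta$ of the same shape as $\Gamma$, write $1+\theta=BB^T$ with $B\in\mathfrak T$ close to $1$. Let $p^\theta_\ell$ be the part of degree $\ell$ of
$$y\mapsto\E_\gamma\,g(Bx+y)=\E_\gamma\,g_B(x+B^{-1}y),\qquad g_B(x)=g(x)\,e^{i\langle\Xi,t(Bx)-t(x)\rangle}.$$
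The right side shows that $p^\theta_\ell$ extends holomorphically to complex $\theta$ with $\|\theta\|\le c$. Under $\gamma$, the function $|g|$ depends only on $\hat x$, which is independent of $\Gamma$. Since $|t(Bx)-t(x)|\le Cn\|\theta\|\,\|\Gamma(x)\|$, we find
$$\|p_\ell^\theta\|_{\rm F}\le C^\ell e^{Cn\|\theta\|}\|g\|.$$
The left side solves a heat equation in $\theta$. Thus $p_\ell^\theta=\sum_j(\Delta_\theta/2)^jp_{\ell+2j}/j!$, where $\Delta_\theta=\nabla\cdot\theta\nabla$.

Now take $\theta=-\Gamma(y)$, so that $n\|\theta\|\le Cd^{2/3}$. Write $\theta=RR^T$ with $\|R\|^2=\|\theta\|$, and put $\tilde y=y+Rx$, where $x$ has law $\gamma$. Averaging a polynomial over $\tilde y$ amounts to applying $e^{\Delta_\theta/2}$. Hence $p_d(y)$ is the coefficient of $s^d$ in
\begin{equation}\label{coef}
\sum_{\ell\le d}s^\ell\,\E_\gamma\,p_\ell^{-s^2\theta}(\tilde y).
\end{equation}

Let $b\ge1$ be the least number for which $\tilde y$ satisfies the hypothesis of Lemma \ref{frame}. We claim that $\E_\gamma b^d\le C^d$. Traces of length one have $L^d$ norm at most $C\sqrt{nd}$. Traces of length two have mean zero, because $\E_\gamma\Gamma(\tilde y)=\Gamma(y)+\theta=0$. Their $L^d$ norms are at most $C\sqrt d\,(\|R\|\,\|y\|_2+n\|\theta\|)\le Cn\sqrt d$. Traces of length $j\ge3$ are at most $\|\tilde y\|_3^3\,\|\tilde y\|^{j-3}$. Here $\|Rx\|\le C\|x\|$ and $\|Rx\|_3\le Cn^{1/3}\|R\|\,\|x\|\le Cd^{1/6}\|x\|$, while $\|x\|$ has $L^d$ norm at most $C\sqrt n$. The claim follows.

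Lemma \ref{frame} and Cauchy's estimate for \eqref{coef} on $|s|=1$ complete the proof.
\end{proof}

Fix $S$ with $|S|=r<k$. Since two moments match,
$$\E_\gamma[g_dh_S]=\sum_\alpha c_\alpha\prod_{e\in S}\E_{\mu'}{\rm He}_{\alpha_e}(x_e),$$
where $\alpha$ is supported on $S$, $|\alpha|=d$, and $\ell_e:=|\alpha_e|\ge3$ for every $e\in S$. The group $\mathbb O$ contains the diagonal sign matrices. So if $e$ is not a loop and has an endpoint of degree one, then $c_\alpha=0$ unless $\ell_e$ is even. Put $\kappa_e=2$ for these edges and $\kappa_e=3/2$ for all others. Then $\ell_e\ge2\kappa_e$ in every nonzero term.

Define
$$\theta_e=n^{-1}\min\big\{r,\ \max\big(\pi_e,(r\pi_e)^{1/3}\big)\big\}.$$
Consider the polydisc of tuples supported on $S$ whose coordinates on $e$ have squared modulus at most $\max(\theta_e^{-1},n\ell_e/d)$. We check \eqref{ycond} on it. Each point is a sum $y'+y''$, where $\|y''\|_2^2\le Cn$, the tuple $y'$ has zero diagonal, and the entries of $y'$ are bounded by $\sqrt n\min(\pi_e^{-1/2},(r\pi_e)^{-1/6})$. Since $r\le d$, only the bound on $\|y'\|_3$ needs an argument. Let $B$ be supported on $S$ with entries bounded by $1$. The matrix with entries $\pi_e^{-s/2}B_{ij}$ has Hilbert--Schmidt norm at most $\sqrt{2r}$ when $\re s=0$, and operator norm at most $1$ when $\re s=1$. By complex interpolation, its Schatten $3$-norm at $s=1/3$ is at most $(2r)^{1/3}$. Thus $\|y'\|_3^3\le2n^{3/2}\sqrt r$.

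Next, $|\E_{\mu'}{\rm He}_{\alpha_e}|\le(C\ell_e)^{\ell_e/2}n^{\eps(\ell_e-4)_+}$. Lemma \ref{sup} and Cauchy's estimate on the polydisc now bound the term of $\alpha$ by
\begin{equation}\label{term}
\|g\|\prod_{e\in S}C^{\ell_e}\,\theta_e^{\kappa_e}\,\big(n^{2\eps-1}D\big)^{(\ell_e-4)_+/2}.
\end{equation}
There are at most $C^{\ell_e}$ choices of $\alpha_e$, and $n^{2\eps-1}D\to0$. So the sum over all $\alpha$ and all $d\le D$ is at most $C^r\|g\|\prod_e\theta_e^{\kappa_e}$.

We compare this product with the weights $\omega_e$. If $\pi_e=1$, then $\theta_e^2=r^{-1/3}\omega_e$. For any other edge $e=\{i,j\}$ that is not a loop,
$$\kappa_e-\frac1{\deg i}-\frac1{\deg j}\ge\frac12,\qquad \Big(\frac{n\theta_e}{r}\Big)^{\kappa_e}\le\Big(\frac{n\theta_e}{r}\Big)^{3/2}\le\frac{\pi_e}r.$$
Hence $\theta_e^{\kappa_e}\le(r/n)^{1/2}\omega_e$, and this also holds for loops. As $r\le n^{9/10}$, in all cases $\theta_e^{\kappa_e}\le r^{-1/18}\omega_e$. Lemma \ref{count} gives
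\begin{equation}\label{I}
|{\rm I}|\le\|g\|\sum_{r\ge1}\big(Cr^{-1/18}\big)^r\le C\|g\|.
\end{equation}

For fixed $r$, the terms with some $\ell_e>4$ contribute $o(\|g\|)$ by \eqref{term}. By the second bound of Lemma \ref{sup}, the others contribute at most $C_r\max_{1\le d\le4r}\|g_d\|$. Under the second hypothesis of Proposition \ref{comp}, dominated convergence therefore gives ${\rm I}\to0$.

\subsection{Estimate on II}

Let $I$ be the set of sites covered by $S$, so that $|I|\le2k\le D$. Let $\Pi_S$ be the conditional expectation given $(x_e)_{e\in S}$, and let $\Pi$ be the average over $\mathbb O$. On Hermite polynomials of degree $d$, the operator $\Pi_S\Pi\Pi_S$ is the mean of the $d$-th tensor power of a map of norm at most $\|O_{II}\|$. Here $O_{II}$ is the $I\times I$ corner of a Haar element of $\mathbb O$. A net argument gives $\E\|O_{II}\|^D\le(CD/n)^{D/2}$. Since $\Pi g=g$ and $\|O_{II}\|\le1$,
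$$\|\Pi_Sg_{>D}\|^2\le(CD/n)^{D/2}\|g\|^2.$$
There are at most $n^{3k}$ sets $S$, and $\|h_S\|\le e^{kn^{3\eps}}$. Therefore
\begin{equation}\label{II}
|{\rm II}|\le e^{-D}\|g\|.
\end{equation}

\subsection{Estimate on III}

Fix $S$ with $|S|=k$, and let $I$ be the set of its sites. For $s\in[0,1]^S$, let $x(s)$ be obtained from $x$ by multiplying $x_e$ by $s_e$ for each $e\in S$.

\begin{lem}\label{holo}
Let $x$ have a hybrid law on all edges, and fix $s$. With probability at least $1-e^{-k\log^2n}$, the function $y\mapsto g(x(s)+y)$ extends holomorphically to the complex tuples supported on $S$ with $\|y\|\le n^{1/2-12\eps}$, and is bounded there by $e^{Ck}$.
\end{lem}

\begin{proof}
Put $\eta_2=kn^{-1+5\eps}$ and $\lambda=k\log^3n$, and let $c_0>0$ be a small constant. Each event below has probability at least $1-e^{-c\lambda}$. By a union bound over a net, it holds for all relevant $z$ at once.

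We first show that $\|\cE G-M\|\le c_0$ at $\eta=\eta_2$. Let $F$ be plus or minus a real coordinate of $\cE G-M$. We have $|\partial_{x_e}^jF|\le Cn^{-1-j/2}\eta_2^{-j-1}$ for $1\le j\le3$, and $\lambda\le n\eta_2$. Hence $\lambda|\partial^j_{x_e}F|\le C(\sqrt n\,\eta_2)^{-j}$. Replacing one $\mu'_e$ by $\gamma_e$ therefore changes $\E e^{\lambda F}$ by a factor $1+O((\sqrt n\,\eta_2)^{-3})$. Thus
$$\E e^{\lambda F}\le e^{Cn^{4/5}}\,\E_\gamma e^{\lambda F}=e^{o(\lambda)}.$$
The last equality holds because $F$ is $C/(n\eta_2^2)$-Lipschitz and $\E_\gamma F\to0$ by Lemma \ref{conc}. Markov's inequality gives the assertion.

Let $G'$ be the resolvent at $\eta_2$ of the minor without the sites of $I$, padded with zeros. It differs from $G$ by a matrix of rank $O(k)$. So $\|\cE G'-M\|\le2c_0$ and $\|G'\|_2^2\le Cn/\eta_2$. From now on, $W$ and $G$ are evaluated at $x(s)$. Schur's formula reads
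$$G_{II}^{-1}=W_{II}-Z_{II}-W_{II^c}G'W_{I^cI}.$$
A net argument gives $\|W_{II}\|\le Cn^\eps\sqrt{\lambda/n}=o(1)$. Given $G'$, the last product has mean $\cS[G']_{II}$. We apply the Hanson--Wright inequality \cite{RV}, whose proof holds equally for independent vectors of bounded dimension, together with a net of size $C^k$. The deviation from the mean has norm at most
$$Cn^{2\eps-1}\big(\sqrt\lambda\,\|G'\|_2+\lambda\|G'\|\big)=o(1).$$
By \eqref{mde}, $G_{II}^{-1}$ is within $Cc_0$ of $(M^{-1})_{II}$. Lemma \ref{M} now gives $\|G_{II}\|\le C$ at $\eta_2$. Since $\|\partial_\eta G_{II}\|\le\|G_{II}\|/\eta$, we obtain
\begin{equation}\label{GII}
\|G_{II}\|\le Cn^{11\eps}\quad\text{at }\eta=\eta_1.
\end{equation}

We may also assume that $\|x(s)\|\le Cn^{1/2+\eps}$ and $\|\Gamma(x(s))-1\|\le n^{-1/4}$. For $y$ as in the lemma, the components of $y$ have rank at most $2k$, so
$$\|\Gamma(x(s)+y)-1\|\le Ckn^{-1-11\eps}.$$
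Thus the exponential in \eqref{K} is at most $e^{Ck}$. Extend $x\mapsto W$ complex linearly. Then the function $f$ in \eqref{K} is evaluated at matrices $W+E+E'$, where $E$ is supported on $I\times I$, $\|E\|\le Cn^{-12\eps}$ and $\|E'\|=o(\eta_1)$.

Adding $E$ changes $G$ by $-G_{\cdot I}E(1+G_{II}E)^{-1}G_{I\cdot}$, and both outer factors have squared norm at most $\|G_{II}\|/\eta_1$. By \eqref{GII}, this change has norm $o(1/\eta_1)$. The same is true of the further change caused by $E'$, and of the changes of the resolvent at $-i\eta_1$. Hence $\|\mathcal U^{\pm1}\|\le2$ throughout the domain. The domain is convex, so $u(z,\eta_1)=\frac12\log\det(H_z^2+\eta_1^2)$ also extends, with a polynomial bound. By \eqref{cayley}, $|\widetilde L|\le n^C2^{kn^{-4\eps}}$. Since $K\le Cn^{3\eps}$, we conclude that $|f|\le e^k$.
\end{proof}

The measure $\mu'_e-\gamma_e$ annihilates polynomials of degree at most two. Apply Taylor's formula in each $x_e$ with $e\in S$. This bounds the term of $S$ in III by
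\begin{equation}\label{taylor}
\sup_s\ \max\ \E\Big|\prod_{e\in S}\partial_{s_e}^3\,g(x(s))\Big|,
\end{equation}
where the maximum is over hybrid laws.

The domain of Lemma \ref{holo} contains all tuples with $|y_e|\le R_e$ for $e\in S$ and $y_e=0$ otherwise, where
$$R_e=cn^{1/2-12\eps}\min(\pi_e,k)^{-1/2}.$$
By Cauchy's estimate, the event of the lemma contributes at most $C^k\prod_eR_e^{-3}$ to \eqref{taylor}.

The complementary event is negligible. Indeed, $|g|\le e^k$ for real $x$. So before applying Taylor's formula we may discard the event that the edges outside $S$ fail to contribute at least $1/2$ to $\Gamma$; it has probability at most $e^{-n}$. On the remaining set, $g$ is holomorphic and bounded by $e^{Ck}$ within distance $n^{-C}/(1+\|x\|_2)$ of $x(s)$. Hence the derivative in \eqref{taylor} has $L^2$ norm at most $n^{Ck}$. The exceptional events thus contribute at most $n^{Ck}e^{-k\log^2n/2}$, even after summing over $S$.

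If $e$ is a loop or has an endpoint of degree at least four, then $R_e^{-3}\le Cn^{36\eps}(k/n)^{1/4}\omega_e$. Otherwise $\pi_e\le9$, and $R_e^{-3}\le Cn^{36\eps}(\sqrt n/k)\,\omega_e$. Lemma \ref{count} yields
\begin{equation}\label{III}
|{\rm III}|\le\big(Cn^{-1/50}\big)^k+o(1)\longrightarrow0.
\end{equation}
The estimates on I, II and III prove Proposition \ref{comp}.

\section{Proof of Theorem \ref{main}}

We first show that a local statistic is asymptotically uncorrelated with every polynomial of bounded degree.

\begin{lem}\label{noise}
Let $f=F_n(L_1,\dots,L_p)$, where the $L_i$ are local statistics and the functions $F_n$ and their gradients are uniformly bounded. Then $\|f_d\|\to0$ for every fixed $d\ge1$.
\end{lem}

\begin{proof}
The polynomial $f_d$ is invariant, so it is a polynomial in traces of words. Hence $\nabla f_d=\sum_wc_wV_w$. Here the $c_w$ are scalar polynomials of degree at most $d$. Each vector field $V_w$ is $n^{-1/2}$ times a word of length less than $d$ in $x/\sqrt n$, possibly empty, placed in one colour block of one component.

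The blocks of $x/\sqrt n$ are asymptotically free circular elements, whose words are linearly independent. So the Gram matrix of the $V_w$ is at least $c$ with probability at least $1/2$. Since $\E_\gamma|\nabla f_d|^2=d\|f_d\|^2\le C$, inequality \eqref{cw} gives $\|c_w\|\le C$, and then $\E_\gamma|\nabla c_w|^2\le C$. We have
\begin{equation}\label{fd}
d\,\|f_d\|^2=\sum_w\E_\gamma\big[c_w\,\partial_{V_w}f\big].
\end{equation}

Fix $w$. The field $V_w$ changes $X$ at rate $B/n$, where $B\in\cX$ is a polynomial in $x/\sqrt n$. We split it into a part that barely moves the local statistics and a part with small Gaussian divergence. Let $q$ be the monic polynomial whose simple roots are the distinct numbers among $\pm z_0$ and $\pm\bar z_0$. It is real and even. For a large fixed integer $J$, put
$$Y=q(X),\qquad \chi(s)=\frac1J\sum_{j=1}^J\frac1{1+4^js^2},$$
$$B'=\big(1-\chi(|Y^*|)\big)\,B\,\big(1-\chi(|Y|)\big).$$
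A symmetry is $\varsigma$ times a real linear $*$-automorphism or $*$-antiautomorphism, and the latter fixes $Y$. An automorphism then fixes $|Y|$ and $|Y^*|$, while an antiautomorphism exchanges them. In either case the symmetry fixes $B'$, so $B'\in\cX$. Write
$$V_w=V+V',\qquad V=\sqrt{2/n}\;\Theta^{-1}(B-B').$$
The field $V'$ changes $X$ at rate $B'/n$.

\smallskip\noindent\emph{The field $V'$.} Since $\chi(0)=1$, the matrix $B'$ has the factor $X-z_0$ on both sides. Therefore
$$\partial_{V'}W=n^{-1}H_{z_0}AH_{z_0},\qquad\|A\|\le C_J(1+\|x\|/\sqrt n)^C.$$
Write $H_{z_0}=G^{-1}+E$, where $\|E\|\le Cn^{-a}$ on the support of $\nu$. Then
$$\partial_{V'}u(z,\eta)=n^{-1}\re\Tr\big[(H_{z_0}+E+EGE)A\big].$$
The first term does not depend on $(z,\eta)$, so its integral against $\nu$ vanishes. By Lemma \ref{conc}, $\|G\|_1\le n^{1+2\eps}$ outside an event of probability $e^{-\log^2n}$. Consequently
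\begin{equation}\label{good}
\|\partial_{V'}f\|\le C_J\log^2n\,\big(n^{-a}+n^{-2a+2\eps}\big)\longrightarrow0.
\end{equation}

\smallskip\noindent\emph{The field $V$.} Its Gaussian divergence $\delta V=x\cdot V-{\rm div}\,V$ satisfies
$$\|\delta V\|^2\le\E_\gamma|V|^2+\E_\gamma\|\nabla V\|_2^2.$$
Let $s_i$ be the singular values of $Y$, and put $\hat s=s+2^{-J}$. By partial fractions, $Y^{-1}$ is a fixed linear combination of the matrices $(X-z)^{-1}$, with $z$ a root of $q$. Weyl's inequalities and Lemma \ref{conc} show that
$$\#\{i:\hat s_i\le s\}\le Cns\quad\text{for all }s>0,\qquad\|x\|\le C\sqrt n,$$
outside an event of probability $Ce^{-\log^2n}$. That event contributes $o(1)$ below.

From $|\chi'(s)|\le C/(J\hat s)$ we get $\sum_i\chi(s_i)^2\le Cn/J^2$. We also get
$$\sum_{i,j}\Big|\frac{\chi(s_i)-\chi(s_j)}{s_i-s_j}\Big|^2\le\frac C{J^2}\sum_{s_i\le s_j}\hat s_i^{-1/2}\hat s_j^{-3/2}\le\frac{Cn}{J^2}\sum_j\hat s_j^{-1}\le\frac{Cn^2}J.$$
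Up to a constant, this sum bounds the squared Hilbert--Schmidt norms of the differentials of $\chi(|Y|)$ and $\chi(|Y^*|)$ with respect to $x/\sqrt n$. Every term of $B-B'$ contains one of these two factors. When the derivative falls on $B$ instead, the squared norm is at most $Cn\sum_i\chi(s_i)^2$. Hence $\E_\gamma|V|^2+\E_\gamma\|\nabla V\|_2^2\le C/J+o(1)$. Integration by parts gives
$$\big|\E_\gamma[c_w\partial_Vf]\big|=\big|\E_\gamma\big[f\,(c_w\,\delta V-\partial_Vc_w)\big]\big|\le CJ^{-1/2}+o(1).$$
Insert this and \eqref{good} into \eqref{fd}. Let $n\to\infty$, and then let $J\to\infty$.
\end{proof}

\begin{lem}\label{local}
For local statistics $L=(L_1,\dots,L_p)$, the distance $d_{\rm BL}$ between the laws of $L$ under $\mu$ and under $\gamma$ tends to zero.
\end{lem}

\begin{proof}
Bounded Lipschitz functions are uniformly approximated by convolving them with a kernel whose Fourier transform has compact support. So it suffices to consider $f=F_n(L)$, where the derivatives of $F_n$ of order $j$ are bounded by $C^{j+1}$ and $\E_\gamma f=0$. We must show that $\E_\mu f\to0$.

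By (A2), the Hellinger distance between the laws of $x_e$ and $((1+A/n)x)_e$ under $\mu$ is at most $C\|A\|/n$. Let $\phi$ be a smooth probability density on $\mathfrak T$, supported in a ball of small radius $\alpha$ around zero. Summing the squared Hellinger distances over the edges gives
\begin{equation}\label{jitter}
\E_\mu f=\E_\mu\int f\big((1+A/n)x\big)\,\phi(A)\,dA+O(\alpha).
\end{equation}
Now $(1+A/n)x=(1+A'/n)\hat x$, where $A'=AT+n(T-1)$. Under $\mu$, the matrix $t(x)$ is tight, $T\to1$, and $n(T-1)-t\to0$ in probability. Hence
$$\E_\mu f=\E_\mu\int f\big((1+A/n)\hat x\big)\,\phi(A-t(x))\,dA+O(\alpha)+o(1).$$
By tightness we may insert a smooth cutoff in $A$, at a further cost $O(\alpha)$. Then we apply Fourier inversion to $\phi$. By dominated convergence, it is enough to prove that $\E_\mu\cK f\to0$ for each $\Xi$ and each smooth, compactly supported $\psi$. The function $\cK f$ is bounded, and it is $n^C$-Lipschitz where $\Gamma$ is close to $1$. For $C_1$ large, we may therefore replace $\mu$ by $\mu'$.

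We next examine $\cK$ under $\gamma$. By Bartlett's decomposition, $A=n(T-1)$ is independent of $\hat x$. Its density $\varrho_n$ is such that $1/\varrho_n$ and its gradient are locally bounded, uniformly in $n$. Thus
$$\cK f=e^{i\langle\Xi,t\rangle}\,\E_\gamma\big[f\cdot(\psi/\varrho_n)(A)\,\big|\,\hat x\big],$$
$$\cK^*h=(\overline\psi/\varrho_n)(A)\,\E_\gamma\big[e^{-i\langle\Xi,t\rangle}h\,\big|\,\hat x\big].$$
In particular, $\cK$ is uniformly bounded on $L^2(\gamma)$. The maps $x\mapsto A$ and $x\mapsto\hat x$ have bounded differentials where $\psi(A)\neq0$. So if $h$ is a polynomial of fixed degree with $\|h\|=1$, then $\|\cK^*h\|\le C$ and $\E_\gamma|\nabla\cK^*h|^2\le C$. For every $d'$ this gives
$$|\langle\cK f,h\rangle|\le C\sum_{d\le d'}\|f_d\|+C/\sqrt{d'}.$$
By Lemma \ref{noise}, $\|(\cK f)_d\|\to0$ for every fixed $d\ge0$.

Finally, let $f'$ be the Taylor polynomial of $F_n$ at zero of degree $K-1$, evaluated at $\widetilde L$. Then $|f-f'|\le f''+o(1)$ uniformly, where
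$$f''=C^K\Big(\sum_i\widetilde L_i^2\Big)^{K/2}\Big/K!.$$
Lemma \ref{conc} with $\xi=n^{2\eps}$ shows that each $\widetilde L_i$ has $L^{2K}(\gamma)$ norm at most $Cn^{2\eps}\log^6n$, which is $o(K)$. Hence $\|f''\|\to0$. Apply the first assertion of Proposition \ref{comp} to $f''$, with $\Xi=0$ and with $|\psi|$ in place of $\psi$. It gives $\E_{\mu'}|\cK f-\cK f'|\to0$. Since also $\|\cK f-\cK f'\|\to0$, the second assertion applies to $f'$ and gives $\E_{\mu'}\cK f'\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Put $z_w=z_0+\delta_nw$. Girko's formula reads
$$\Lambda_n=\frac1{4\pi}\int\Delta\varphi(w)\,u(z_w,0)\,d^2w.$$
If we replace $u(z_w,0)$ by $u(z_w,\eta_0)$, we obtain a vector of local statistics plus a deterministic vector. By Lemma \ref{local}, it remains to prove that, for a fixed disc $\mathbb D$,
\begin{equation}\label{last}
\int_{\mathbb D}\big(u(z_w,\eta_0)-u(z_w,0)\big)\,d^2w\longrightarrow0
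\end{equation}
in probability under both $\mu$ and $\gamma$.

The nonnegative variable
$$L_0=\log^2n\int_{\mathbb D}\big(u(z_w,2\eta_0)-u(z_w,\eta_0)\big)\,d^2w$$
is a local statistic plus a constant. By Lemma \ref{small}(1), it tends to zero in probability under $\gamma$. By Lemma \ref{local}, it does so under $\mu$ as well. Since $\cN=\eta\,\partial_\eta u$ increases with $\eta$,
$$\int_{\mathbb D}\big(u(z_w,\eta_0)-u(z_w,n^{-C_0})\big)\,d^2w\le\frac{CL_0}{\log n}.$$
Together with Lemma \ref{small}(2), this proves \eqref{last}. The statement on point processes follows, because their convergence in law is equivalent to that of their smooth, compactly supported linear statistics.
\end{proof}

\section{Proof of Theorem \ref{main2}}

Take two colours, of sizes $n+v$ and $n$. Let $J$ equal $1$ on the first colour and $-1$ on the second. For complex entries, take $m=1$ and let $\cG$ be generated by $X\mapsto-JXJ$. For real entries, add the generator $X\mapsto\overline X$. For quaternion entries, take $m=2$ and add instead $X\mapsto\sigma_2\overline X\sigma_2$, where the Pauli matrix $\sigma_2$ acts at every site.

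In each case $\mathcal D\in\cX$. Its Hermitian and anti-Hermitian parts are
$$\sqrt{1+\tau}\begin{pmatrix}0&P\\P^*&0\end{pmatrix}\qquad\text{and}\qquad\sqrt{1-\tau}\begin{pmatrix}0&Q\\-Q^*&0\end{pmatrix}.$$
So \eqref{density} becomes $\exp(-2n\Tr(P^*P+Q^*Q))$. This is the Gaussian version of $\mathcal D$, up to a constant dilation in the quaternion case. The vector $\mathbf x_{ij}$ vanishes when $i$ and $j$ have the same colour. Otherwise it is a fixed injective linear image of two independent copies of $\chi$, onto the space allowed by the symmetries. Thus (A1) and (A2) hold, and (1) follows from Theorem \ref{main}.

For complex Gaussian entries and fixed $v$ and $\tau$, Byun and Noda \cite[Theorem 1.2(i)]{BN} prove that all correlation functions of the points in (2) converge, locally uniformly, to the determinants of the stated kernels. A determinantal process is determined by its correlation functions, so the Gaussian process converges in law.

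Choose $z_0$ with $z_0^2=w$. Near $z_0$, the map $\zeta\mapsto\zeta^2$ is injective, and
$$\sqrt n\,\big((z_0+z/\sqrt n)^2-w\big)\longrightarrow2z_0z$$
locally uniformly in $z$. Hence the convergence in (2) is equivalent to the convergence of the eigenvalue process of $\mathcal D$ at $z_0$ on the scale $\delta_n=n^{-1/2}$. Part (1) transfers it from Gaussian entries to the entries of the theorem. \qed

\end{document}
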